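# ORDER BARRIERS FOR THE CONTROL SAMPLES IN RUNGE-KUTTA APPROXIMATIONS OF OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schwartz and Polak found that the classical fourth order Runge-Kutta method yields third order accurate optimal control samples when its two midpoint stages share one control value. We determine how far this result can be improved. We consider smooth, unconstrained, coercive problems on uniform meshes. On each step, the stage controls range over a fixed subspace that contains the constants and on which the weights define an inner product.

We give necessary and sufficient conditions for the discrete optimal control samples to have order $q$. They imply that, for $q\ge3$, the method must have classical order at least $q+1$. If all weights are positive, then $q$ exceeds the stage order by at most two. In particular, third order is the best possible for explicit methods with positive weights, whatever the number of stages and the subspace. If zero weights are allowed, explicit methods attain every order $q$ with $q$ distinct sampling times per step, and fewer do not suffice. Fourth order requires exactly seven explicit stages.

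**Key words.** optimal control, Runge-Kutta integration, control samples, order conditions, order barriers

**AMS subject classifications.** 49M25, 65L06

## 1. INTRODUCTION

When an optimal control problem is discretized by a Runge-Kutta (RK) method, the unknowns of the resulting mathematical program are the control values used at the stages. These *control samples* are what an optimization algorithm returns, and they are often less accurate than the order of the method suggests.

Hager [6] obtained a tight second order bound for a class of methods with an independent control at each stage. Schwartz and Polak [12] assigned one common sample to all stages with the same abscissa. They stated, with a sketch of proof, that this raises the order from two to three for the classical fourth order method [12, Prop. 6.1]. Their framework admits explicit methods with positive weights [12, Assumption 4.1(b)]. It also allows the weaker requirement that the weights belonging to each abscissa have a positive sum [12, Assumption 4.1(b')]. It is natural to ask whether more stages, or another way of tying the stage controls together, can give order four or more.

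Later work has mostly concerned other quantities. The order conditions of Hager [7] and of Bonnans and Laurent-Varin [2] (see also [11]) apply to the states and adjoints at the mesh points, and to controls recomputed from these by minimizing the Hamiltonian. Dontchev, Hager and Veliov [5] allow shared controls and prove second order estimates under control constraints. The closest work is that of Xie and Gang [13]. They characterize the order of *independent* stage controls for methods with positive weights, and show that explicit $s$-stage methods of order $s=3,4$ lose accuracy. They set shared controls aside, because sharing destroys the equivalence with a partitioned RK method on which their analysis rests.

We treat independent controls, shared controls and all other linear restrictions within a step together, for explicit and implicit methods. Let $q$ be the order of the control samples, $p$ the classical order, $\sigma$ the stage order, and $r$ the number of distinct abscissae. Under the assumptions of Section 2 we prove that

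$$q\le p-1\ \text{ if } q\ge3,\qquad q\le\sigma+2\ \text{ if all weights are positive},\qquad q\le r\ \text{ if the method is explicit}.$$

Each bound is attained for every $q\ge3$. Thus the two positivity assumptions of [12] have very different consequences. Under the first, the third order result of [12] cannot be improved. Under the second, every order is possible. The barriers rest on one observation: the order conditions must hold for every admissible control variation, and polynomial variations turn them into conditions of higher order.

Section 2 defines the approximating problems. Section 3 derives the order conditions and constructs problems whose discretization error is known exactly. Section 4 proves the barriers, and Section 5 gives schemes that attain them. Two longer proofs are placed in the appendices.

## 2. PROBLEM DEFINITION

Consider the problem

$$\mathbf P\qquad \min_u\ f(u)\triangleq\zeta(x(1)),\qquad \dot x=h(x,u),\quad x(0)=\xi,\quad u(t)\in\mathbb R^m. \tag{2.1}$$

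Let $H(x,u,\lambda)=\lambda^Th(x,u)$. The adjoint solves $\dot\lambda=-h_x^T\lambda$, $\lambda(1)=\nabla\zeta(x(1))$. We write $H''$ for the Hessian of $H$ in $(x,u)$.

**Assumption 2.1.** The functions $h$ and $\zeta$ are $C^\infty$. There is a $C^\infty$ control $u^*$, with state $x^*$ and adjoint $\lambda^*$, along which $H_u=0$. For some $\gamma>0$ and all $v\in L_2^m[0,1]$,

$$Q(v)\triangleq\zeta''[z(1)]^2+\int_0^1H''[(z,v)]^2\,dt\ \ge\ \gamma\|v\|_2^2, \tag{2.2}$$

where $\dot z=h_xz+h_uv$, $z(0)=0$, and the derivatives are evaluated along $(x^*,u^*,\lambda^*)$. □

Taking $v$ with small support in (2.2) gives $H_{uu}\ge\gamma I$.

**Approximating Problems.** An RK method is given by an $s\times s$ matrix $A$ and a *row* vector $b$ of weights. It is explicit if $A$ is strictly lower triangular. Its abscissae are $c=A\mathbf 1$, where $\mathbf 1$ is the column of ones. A *scheme* is an RK method together with a subspace $W\subset\mathbb R^s$. The following assumption holds throughout.

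**Assumption 2.2.** We have $c\in[0,1]^s$, $b\mathbf 1=1$ and $\mathbf 1\in W$. The form $\langle w,w'\rangle_b\triangleq\sum_ib_iw_iw_i'$ is positive definite on $W$. □

Let $\Delta=1/N$, $t_k=k\Delta$ and $\tau_{k,i}=t_k+c_i\Delta$. Let $L_N$ be the space of arrays $U=(U_{k,i})$, with $U_{k,i}\in\mathbb R^m$, $0\le k<N$, $1\le i\le s$, such that each of the $m$ components of every block $U_k=(U_{k,1},\dots,U_{k,s})$ lies in $W$. The approximating problem is

$$\mathbf P_N\qquad\min_{U\in L_N}f_N(U)\triangleq\zeta(x_N), \tag{2.3a}$$

where $x_0=\xi$ and

$$x_{k+1}=x_k+\Delta\sum_ib_iK_{k,i},\qquad K_{k,i}=h\Big(x_k+\Delta\sum_ja_{ij}K_{k,j},\,U_{k,i}\Big). \tag{2.3b}$$

For implicit methods we use the solution of the stage equations given by the implicit function theorem.

The choice $W=\mathbb R^s$ gives independent stage controls. The rule of [12] corresponds to

$$W_c\triangleq\{w\in\mathbb R^s\mid w_i=w_j\text{ whenever }c_i=c_j\}. \tag{2.4}$$

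We call the set of stages with a given abscissa a *group*. Positive definiteness on $W_c$ means that the weights in each group have a positive sum.

**Definition 2.3.** Let $U^*_{k,i}\triangleq u^*(\tau_{k,i})$. The *control order* of a scheme is the largest integer $q$ with the following property. For every problem satisfying Assumption 2.1 and all large $N$, the problem $\mathbf P_N$ has a local minimizer $U$ with $\|U-U^*\|_\infty=O(\Delta^q)$. □

**Notation.** Polynomials in $c$ are evaluated componentwise, and $P_j\triangleq\operatorname{span}\{\mathbf 1,c,\dots,c^j\}$. The componentwise product $y\circ z$ is a row if $y$ is a row, and a column otherwise. We write $W^\perp$ for the set of rows $y$ with $yw=0$ for all $w\in W$. For $j\ge1$, let

$$\delta_j\triangleq Ac^{j-1}-\frac{c^j}{j},\qquad e_j\triangleq(b\circ c^{j-1})A-b\circ\frac{\mathbf 1-c^j}{j}. \tag{2.5}$$

These are the residuals in Butcher's simplifying assumptions [4]. The *stage order* $\sigma$ is the supremum of the $j$ such that $\delta_1=\dots=\delta_j=0$.

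## 3. ORDER CONDITIONS

**Marked Trees.** A *marked tree* $T$ is a rooted tree, with root $o$, in which one vertex $\mu$ is distinguished. We allow $\mu=o$, and write $|T|$ for the number of vertices. Given $w\in\mathbb R^s$, assign a column to each vertex by

$$R_v=\prod_{v'\text{ child of }v}AR_{v'}\quad(v\ne\mu),\qquad R_\mu=w\circ\prod_{v'\text{ child of }\mu}AR_{v'}. \tag{3.1}$$

The products are componentwise, and an empty product is $\mathbf 1$. Then $bR_o=\ell_Tw$ for some row $\ell_T$.

Now perform the same recursion on functions of $\theta\in[0,1]$, with $A$ replaced by $\int_0^\theta$ and $b$ by $\int_0^1$. The result is $\int_0^1\varphi_T(\theta)w(\theta)\,d\theta$, where $\varphi_T$ is a polynomial of degree at most $|T|-1$. The *defect* of $T$ is the row

$$d_T\triangleq\ell_T-b\circ\varphi_T(c). \tag{3.2}$$

To compute $\ell_T$, start with $b$ and follow the path from $o$ to $\mu$. At each vertex, multiply componentwise by the factors $AR_{v'}$ of the children off the path. Along each edge, multiply on the right by $A$. The polynomial $\varphi_T$ arises from $1$ in the same way, with $\rho\mapsto\int_\theta^1\rho$ along each edge.

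Two trees with $j+1$ vertices will be used often. A marked root whose only child carries $j-1$ leaves has defect $b\circ\delta_j$. A root carrying $j$ leaves, one of them marked, has defect $e_j$. Also, attaching a new leaf to $\mu$ replaces $d_T$ by $d_T\circ c$.

**Definition 3.1.** A scheme satisfies condition $\mathbf M(q)$ if $P_{q-1}\subset W$ and $d_T\in W^\perp$ for all marked trees with $|T|\le q$. □

Condition $\mathbf M(1)$ always holds.

**Lemma 3.2.** Suppose that $\mathbf M(q)$ holds.

*(a)* The quadrature formula $(b,c)$ is exact for polynomials of degree at most $2q-3$.

*(b)* The classical order is at least $q$. If $q\ge3$, it is at least $q+1$.

*Proof.* We may assume $q\ge2$.

*(a)* Let $m_j=bc^j$ and $1\le j,l\le q-1$. The relations $(b\circ\delta_l)c^{j-1}=0$ and $e_jc^{l-1}=0$ give

$$\frac{m_{j+l-1}}{l}=(b\circ c^{j-1})Ac^{l-1}=\frac{m_{l-1}-m_{j+l-1}}{j}.$$

Hence $(j+l)m_{j+l-1}=lm_{l-1}$. Since $m_0=1$, the case $j=1$ shows by induction that the right side equals $1$. Thus $m_n=1/(n+1)$ for $n\le2q-3$.

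*(b)* The classical order condition of a tree states that the discrete and continuous recursions, without a mark, give the same number [4]. For a tree with at most $q$ vertices, mark the root and take $w=\mathbf 1$. Then $\ell_T\mathbf 1=b\varphi_T(c)=\int_0^1\varphi_T$ by *(a)*.

For a tree with $q+1$ vertices, delete a leaf and mark its parent, obtaining $T$. The classical condition becomes $\ell_Tc=\int_0^1\theta\varphi_T(\theta)\,d\theta$. For $q\ge3$ this follows from $d_Tc=0$ and *(a)*, since $\theta\varphi_T$ has degree at most $q\le2q-3$. □

By *(a)*, there is a largest $q$ for which $\mathbf M(q)$ holds.

**Sensitivity of One Step.** Let $X$ and $Z$ be smooth vector fields, and let $\chi_t$ be the flow of $X$. Let $\Psi_\varepsilon(y)$ be the result of one RK step from $y$ in which stage $i$ uses the field $X+\varepsilon w_iZ$. Define

$$S(\theta)\triangleq D\chi_{(1-\theta)\Delta}(\chi_{\theta\Delta}(y))\,Z(\chi_{\theta\Delta}(y)).$$

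Let $F_T$ be the elementary differential with $Z$ at the marked vertex and $X$ at all other vertices. Let $\operatorname{aut}(T)$ be the number of automorphisms of $T$ that fix $o$ and $\mu$.

**Lemma 3.3.** For every $n$, uniformly for $y$ in compact sets,

$$\partial_\varepsilon\Psi_\varepsilon(y)\big|_{\varepsilon=0}-\Delta\sum_ib_iw_iS(c_i)=\sum_{|T|\le n}\frac{\Delta^{|T|}}{\operatorname{aut}(T)}\,(d_Tw)\,F_T(y)+O(\Delta^{n+1}). \tag{3.3}$$

*Proof.* The map $\Psi_\varepsilon$ is an additive RK step, with coefficients $(a_{ij},b_j)$ for $X$ and $(a_{ij}w_j,b_jw_j)$ for $\varepsilon Z$. Its Taylor series is a sum over two-colored rooted trees. The term of a tree with $j$ vertices is $\Delta^j$ times its elementary weight and its elementary differential, divided by its number of automorphisms [1]. The terms linear in $\varepsilon$ come from marked trees, and their elementary weights are $\ell_Tw$.

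The exact solution of $\dot y=X+\varepsilon w(t/\Delta)Z$ has the same expansion, with weights $\int_0^1\varphi_Tw$. Its derivative in $\varepsilon$ at time $\Delta$ is $\Delta\int_0^1wS$. Since the function $w$ is arbitrary, $\Delta S(\theta)$ has the Taylor series $\sum_T\Delta^{|T|}\varphi_T(\theta)F_T(y)/\operatorname{aut}(T)$. Subtraction gives (3.3). □

**Test Problems.** We adapt the triangular systems that Butcher used to separate elementary differentials [4]. For a marked tree $T$, introduce a scalar state $y_v$ for each vertex, with $y_v(0)=0$ and

$$\dot y_v=\prod_{v'\text{ child of }v}y_{v'}\quad(v\ne\mu),\qquad\dot y_\mu=u\prod_{v'\text{ child of }\mu}y_{v'}. \tag{3.4}$$

The problem $\mathbf P(T)$ is to minimize $\frac12\int_0^1u^2\,dt-y_o(1)$, with the integral represented by one more state. Since $y_o(1)=\int_0^1\varphi_Tu$, we have

$$u^*=\varphi_T,\qquad f(u)-f(u^*)=\tfrac12\|u-u^*\|_2^2. \tag{3.5}$$

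Thus Assumption 2.1 holds. Because (3.4) is triangular, the stage equations have a unique solution for every $\Delta$, and the computed value of $y_o(1)$ is linear in $U$. Each approximating problem is therefore a strictly convex quadratic program.

**Theorem 3.4.** Let $q$ be the largest integer for which $\mathbf M(q)$ holds. Then the control order equals $q$. More precisely:

*(i)* Under Assumption 2.1, for large $N$, the problem $\mathbf P_N$ has a strict local minimizer $U$ with $\|U-U^*\|_\infty=O(\Delta^q)$.

*(ii)* There are a marked tree $T$ with $|T|=q+1$ and a constant $\kappa>0$ such that the discrete minimizer for $\mathbf P(T)$ satisfies $|U_k-U_k^*|\ge\kappa\Delta^q$ for every $N$ and every step $k$.

*Proof.* Part *(i)* is proved in Appendix A1. For *(ii)*, suppose first that $c^q\notin W$. Let $T$ be a marked root carrying $q$ leaves, so that $u^*(t)=t^q$. Then $U_k^*\in\Delta^qc^q+W$, and we may take $\kappa=\operatorname{dist}(c^q,W)$.

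Now suppose that $c^q\in W$. Since $\mathbf M(q+1)$ fails, there is a $T$ with $|T|=q+1$ and $d_T\notin W^\perp$. Write (3.4) as $\dot y=X(y)+uZ(y)$. The flow of $X$ and the RK steps are polynomials in $\Delta$, so they equal their Taylor series.

Each product in (3.4) has one factor for each child. Hence the $v$-component of $F_{T'}$ is a sum of monomials, one for each injection of $T'$ into $T$ that sends the root to $v$, children to children, and the marked vertex to $\mu$. It follows that $F_{T'}=0$ for $|T'|\ge q+1$ unless $T'$ is isomorphic to $T$. It also follows that $F_T/\operatorname{aut}(T)$ is the unit vector in the direction $y_o$. By $\mathbf M(q)$, for $w\in W$ the left side of (3.3) is exactly $\Delta^{q+1}d_Tw$ times this unit vector.

In the same way, the elementary differentials of $X$ alone correspond to injections that avoid $\mu$. They vanish for trees with more than $q$ vertices. By Lemma 3.2(b), an RK step with zero control therefore equals $\chi_\Delta$, from every initial value.

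We differentiate the computed value of $y_o(1)$ at $U=0$ with respect to $U_k$, in a direction $w\in W$. All other steps are exact, and $y_o$ does not occur on the right side of (3.4). The derivative is thus

$$\Delta\sum_ib_iw_i\varphi_T(\tau_{k,i})+\Delta^{q+1}d_Tw .$$

By linearity, for $U\in L_N$,

$$f_N(U)=\Delta\sum_k\Big(\tfrac12\langle U_k,U_k\rangle_b-\langle U_k^*,U_k\rangle_b-\Delta^qd_TU_k\Big).$$

Define $w_T\in W$ by $\langle w_T,w\rangle_b=d_Tw$ for all $w\in W$. Then $w_T\ne0$. Since $U_k^*\in P_q\subset W$, the minimizer is

$$U_k=U_k^*+\Delta^qw_T,\qquad 0\le k<N. \tag{3.6}$$

□

For the rule of [12], the first conditions have a short form. Note that $W_c^\perp$ consists of the rows whose entries sum to zero over each group.

**Proposition 3.5.** Let $W=W_c$.

*(a)* $\mathbf M(2)$ holds if and only if $e_1\in W^\perp$.

*(b)* $\mathbf M(3)$ holds if and only if, in addition, $b\circ\delta_2$, $e_2$ and $e_1A$ lie in $W^\perp$.

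*(c)* $\mathbf M(4)$ holds if and only if, in addition, $W^\perp$ contains

$$b\circ\delta_3,\quad b\circ A\delta_2,\quad e_1\circ\delta_2,\quad e_3,\quad e_2A,\quad(b\circ\delta_2)A,\quad(e_1\circ c)A,\quad e_1A^2 .$$

*Proof.* The space $W_c$ contains every $P_j$, and $W_c^\perp$ is invariant under $y\mapsto y\circ c$. So only trees in which no child of $\mu$ is a leaf need to be considered. Table 1 lists those with two to four vertices, with defects obtained from (2.5). Reading it from the top gives the result. □

| Vertices | $\ell_T$ | $d_T$ |
|---|---|---|
| 2 | $bA$ | $e_1$ |
| 3 | $b\circ Ac$ | $b\circ\delta_2$ |
| 3 | $(b\circ c)A$ | $e_2$ |
| 3 | $bA^2$ | $e_1A+e_1-e_2$ |
| 4 | $b\circ Ac^2$ | $b\circ\delta_3$ |
| 4 | $b\circ A^2c$ | $b\circ A\delta_2+\frac12b\circ\delta_3$ |
| 4 | $(bA)\circ Ac$ | $e_1\circ\delta_2+\frac12e_1\circ c^2+b\circ\delta_2\circ(\mathbf 1-c)$ |
| 4 | $(b\circ c^2)A$ | $e_3$ |
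| 4 | $(b\circ c)A^2$ | $e_2A+\frac12(e_1-e_3)$ |
| 4 | $(b\circ Ac)A$ | $(b\circ\delta_2)A+\frac12e_3$ |
| 4 | $((bA)\circ c)A$ | $(e_1\circ c)A+e_2-e_3$ |
| 4 | $bA^3$ | $e_1A^2+(e_1-e_2)A+\frac12(e_1-2e_2+e_3)$ |

*Table 1: Defects of Small Marked Trees.*

## 4. ORDER BARRIERS

**Theorem 4.1. (Barriers)** Consider a scheme with control order $q$, classical order $p$, stage order $\sigma$ and $r$ distinct abscissae.

*(a)* We have $q\le r+1$. If the method is explicit, then $q\le r$.

*(b)* If $q\ge3$, then $q\le p-1$.

*(c)* If all $b_i>0$, then $q\le\sigma+2$.

*Proof.* By Theorem 3.4, $\mathbf M(q)$ holds. Part *(b)* is then Lemma 3.2(b).

*(a)* Let $\pi$ be the monic polynomial of degree $r$ that vanishes at the abscissae. The quadrature formula is not exact for $\pi^2$, so Lemma 3.2(a) gives $2q-3<2r$. For an explicit method $c_1=0$. Then $\pi(\theta)^2/\theta$ is a polynomial that vanishes at every abscissa and has a positive integral. Hence $2q-3<2r-1$.

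*(c)* Let $1\le j\le q-2$. Consider the tree whose root has two children: a marked leaf, and a vertex carrying $j-1$ leaves. It has $j+2$ vertices, and its defect is

$$(b\circ Ac^{j-1})A-b\circ\frac{\mathbf 1-c^{j+1}}{j(j+1)}=(b\circ\delta_j)A+\frac{e_{j+1}}{j}.$$

The rows $e_{j+1}$ and $b\circ\delta_j$ are also defects of trees with at most $q$ vertices. Hence both $(b\circ\delta_j)A$ and $b\circ\delta_j$ lie in $W^\perp$. Since $c^{j-1},c^j\in W$,

$$\sum_ib_i(\delta_j)_i^2=(b\circ\delta_j)Ac^{j-1}-\frac1j(b\circ\delta_j)c^j=0. \tag{4.1}$$

The weights are positive, so $\delta_j=0$. □

**Corollary 4.2.** Suppose that all $b_i>0$. For every number of stages and every $W$, the control order is at most three if the method is explicit, and at most four if $A$ is lower triangular.

*Proof.* We may assume $q\ge2$, so that $bc=1/2$. Let $i$ be the first index with $c_i\ne0$. If $A$ is lower triangular, then

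$$(\delta_2)_i=c_i(a_{ii}-c_i/2),\qquad(\delta_3)_i=c_i^2(a_{ii}-c_i/3).$$

These cannot both vanish, so $\sigma\le2$. If $a_{ii}=0$, then $\sigma=1$. Apply Theorem 4.1(c). □

**Remark 4.3.** Sums of squares like (4.1) are a classical device. They show that positive weights force $p\le2\sigma+2$ (see [10]). Combined with *(b)*, this yields only $q\le2\sigma+1$. The stronger bound *(c)* comes from the freedom to take $w=c^{j-1}$. For independent controls, $\mathbf M(q)$ forces $b\circ\delta_j=0$ for $j<q$, so that $q\le\sigma+1$, in agreement with [13].

**Remark 4.4.** Suppose that $W$ consists of the vectors that are constant on the blocks of some partition of the stages. If $q\ge2$, then $c\in W$, and hence $W_c\subset W$. Condition $\mathbf M(q)$ for $W$ then implies $\mathbf M(q)$ for $W_c$. So no rule for sharing samples gives a higher control order than the one preferred in [12, Remark 4.7].

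**Control Functions.** The barriers also apply to the functions that the samples represent. Let $\mathcal V\subset C[0,1]$ be a space containing the constants, such that $v\mapsto v(c)$ is a bijection of $\mathcal V$ onto $W$. Associate with a scalar array $U\in L_N$ the control $u_N(t_k+\theta\Delta)=v_k(\theta)$, where $v_k\in\mathcal V$ and $v_k(c)=U_k$. Representation R1 of [12] is the case of polynomials of degree less than $r$.

**Corollary 4.5.** If the control order is $q$, there are a test problem and a constant $\kappa>0$ such that its discrete solutions satisfy, for all $N$,

$$\|u_N-u^*\|_2\ge\kappa\Delta^q,\qquad f(u_N)-f(u^*)\ge\tfrac12\kappa^2\Delta^{2q}.$$

*Proof.* Suppose that $\theta^j\notin\mathcal V$ for some $j\le q$. Take the least such $j$ and the test problem with $u^*=t^j$. The error is at least $\Delta^j$ times the $L_2$ distance from $\theta^j$ to $\mathcal V$.

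Otherwise $\mathcal V$ contains the polynomials of degree at most $q$, and (3.6) applies. On every step $u_N-u^*=\Delta^qv(\theta)$, where $v\in\mathcal V$ and $v(c)=w_T\ne0$. In both cases the second inequality follows from (3.5). □

## 5. SCHEMES THAT ATTAIN THE BARRIERS

All schemes constructed in this section use $W=W_c$. We need two facts about collocation methods with $n$ nodes [8, Sec. IV.5]. For the Gauss nodes, $\delta_j=0$ and $e_j=0$ for $j\le n$. For the Radau nodes that include $0$, we have $\delta_j=0$ for $j\le n$ and $e_j=0$ for $j\le n-1$. In both cases the weights are positive.

**Lemma 5.1.** If $\delta_j=0$ and $e_j=0$ for $j\le q-1$, then $d_T=0$ for $|T|\le q$.

*Proof.* For polynomials $\rho$ of degree at most $q-2$, the hypotheses give $A\rho(c)=\int_0^c\rho$ and $(b\circ\rho(c))A=b\circ\int_c^1\rho$. By induction, each multiplication by $A$ in the computation of $\ell_T$ has one of these two forms. It therefore agrees with the corresponding integration in the computation of $\varphi_T$. □

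In particular, the Gauss method with $r$ nodes has control order $r+1$.

**Theorem 5.2.**

*(a)* For every $q\ge3$ there is an explicit scheme with nonnegative weights and control order $q$, for which $r=q$ and $p=q+1$.

*(b)* For every $\sigma\ge1$ there is a scheme with positive weights, stage order $\sigma$ and control order $\sigma+2$.

*Proof.* *(a)* We use a fixed number of functional iterations of an implicit method, as in [9]. Let $(\hat A,\hat b,\hat c)$ be the Radau collocation method with $q$ nodes, including $0$. Take one initial stage, with a zero row, followed by $q$ levels of $q$ stages each. Stage $i$ of level 1 has the single coefficient $\hat c_i$, in the column of the initial stage. Each later level depends only on the preceding one, through the block $\hat A$. The weights are $\hat b$ on level $q$ and zero elsewhere.

The distinct abscissae are the $\hat c_i$, and the group sums of the weights are the $\hat b_i$. So Assumption 2.2 holds. Let $w\in W_c$ and $|T|\le q$. In the computation of $bR_o$, a vertex at distance $d$ from the root is evaluated only on level $q-d\ge1$. A vertex evaluated on level 1 has no children. Thus $\ell_Tw$ has the same value as for the Radau method, and Lemma 5.1 gives $\mathbf M(q)$.

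By Theorem 4.1(a), the control order is exactly $q$. Finally, $A^{q+1}=0$ implies $p\le q+1$, and Theorem 4.1(b) gives equality.

*(b)* Let $(\hat A,\hat b,\hat c)$ be the Gauss method with $\sigma+1$ nodes. Choose a row $\hat v$ with $\hat v\hat c^{\,j}=0$ for $0\le j<\sigma$ and $\hat v\hat c^{\,\sigma}=1$. Index the new stages by $(i,\epsilon)$, $\epsilon=\pm1$, and set

$$a_{(i,\epsilon),(j,\epsilon')}=\tfrac12(\hat a_{ij}+\epsilon\hat v_j),\qquad b_{(i,\epsilon)}=\tfrac12\hat b_i .$$

Then $c_{(i,\epsilon)}=\hat c_i$, $\delta_j=0$ for $j\le\sigma$, and $(\delta_{\sigma+1})_{(i,\epsilon)}=\epsilon$. The stage order is therefore $\sigma$.

Split each column into parts that are even and odd in $\epsilon$. The space $W_c$ consists of the even columns, and both $A$ and $b$ annihilate the odd ones. Let $w\in W_c$ and $|T|\le\sigma+2$. An unmarked branch with at most $\sigma$ vertices contributes an even factor to (3.1). An unmarked branch with $\sigma+1$ vertices can occur only as the sole branch of a marked root.

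Hence each product in (3.1) has at most one factor with a nonzero odd part. By induction, the even part of every $R_v$ is the corresponding column of the Gauss method. Lemma 5.1 gives $\mathbf M(\sigma+2)$, and Theorem 4.1(c) completes the proof. □

The schemes in *(a)* use many stages. For orders three and four, known methods do better.

**Example 5.3.** For the classical fourth order method, with $c=(0,\frac12,\frac12,1)^T$,

$$e_1=0,\qquad b\circ\delta_2=e_2=\tfrac1{24}(0,-1,1,0).$$

By Proposition 3.5 and Corollary 4.2, its control order is three, as asserted in [12]. Consider the problem of minimizing $\int_0^1(\frac12u^2-uy)\,dt$ with $\dot y=t^2$, $y(0)=0$. By (3.6), the errors of the three samples on every step are exactly $0$, $\Delta^3/48$ and $-\Delta^3/12$.

**Example 5.4.** Let $\omega=\sqrt5$, $\alpha=(5-\omega)/10$ and $\beta=(5+\omega)/10$. The following is one of Butcher's seven-stage methods [3]:

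$$\begin{array}{c|ccccccc}
0&\\
\alpha&\frac{5-\omega}{10}\\
\beta&-\frac{\omega}{10}&\frac{5+2\omega}{10}\\
\alpha&\frac{7\omega-15}{20}&\frac{\omega-1}{4}&\frac{15-7\omega}{10}\\
\beta&\frac{5-\omega}{60}&0&\frac16&\frac{15+7\omega}{60}\\
\alpha&\frac{5+\omega}{60}&0&\frac{9-5\omega}{12}&\frac16&\frac{3\omega-5}{10}\\
1&\frac16&0&\frac{25\omega-55}{12}&-\frac{25+7\omega}{12}&5-2\omega&\frac{5+\omega}{2}\\ \hline
&\frac1{12}&0&0&0&\frac5{12}&\frac5{12}&\frac1{12}
\end{array}$$

Its groups are $\{1\}$, $\{2,4,6\}$, $\{3,5\}$ and $\{7\}$, and each has positive total weight. Substitution shows that $\delta_2$ vanishes except at stage 2, and that $\delta_3$ vanishes at stages 1, 5, 6 and 7. Hence $b\circ\delta_2=b\circ\delta_3=b\circ A\delta_2=0$. Furthermore $e_1=0$, and

$$\begin{aligned}
48\,e_2&=(0,\ 0,\ 3\omega-5,\ -3-\omega,\ 5-3\omega,\ 3+\omega,\ 0),\\
360\,e_3&=(0,\ 0,\ 35\omega-65,\ -35-11\omega,\ 65-35\omega,\ 35+11\omega,\ 0),\\
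120\,e_2A&=(0,\ 0,\ -\omega,\ 0,\ \omega,\ 0,\ 0).
\end{aligned}$$

These rows sum to zero over each group, so Proposition 3.5 gives $\mathbf M(4)$. Since $r=4$, the control order is exactly four.

**Theorem 5.5.** Among explicit schemes satisfying Assumption 2.2, with arbitrary $W$ and weights of either sign, the least numbers of stages that give control order at least $1,2,3,4$ are $1,2,4,7$, respectively.

*Proof.* The values are attained by Euler's method, the explicit trapezoidal method (for which $e_1=0$), and Examples 5.3 and 5.4. The first three lower bounds follow from Lemma 3.2(b) and $s\ge p$. The last is proved in Appendix A2. □

## 6. CONCLUSION

For smooth, unconstrained, coercive problems, the accuracy of the control samples is decided by finitely many algebraic conditions on the method and the subspace $W$. The third order result of Schwartz and Polak is optimal among explicit schemes in three senses. It cannot be exceeded with positive weights, with three sampling times per step, or with fewer than seven stages. Their weaker positivity assumption permits every order.

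The barriers concern controls that are parametrized separately on each step and taken directly from the discrete problem. They do not apply to controls recomputed from the minimum principle, as in [7]. We have not treated spline spaces, which couple neighboring steps, and we have not determined the least number of stages for control orders above four.

## APPENDIX A1

**Proof of Theorem 3.4(i).** Constants $K$ are independent of $N$. Give $L_N$ the inner product

$$\langle V,V'\rangle_N=\Delta\sum_{k,i}b_iV_{k,i}^TV'_{k,i}.$$

By Assumption 2.2, $\|V\|_N^2$ is uniformly equivalent to $\Delta\sum_k|V_k|^2$ on $L_N$. Let $\|V\|_1=\Delta\sum_k|V_k|$.

*Step 1: Uniform smoothness.* Write (2.3b) as $x_{k+1}=x_k+\Delta G(x_k,U_k,\Delta)$. The function $G$ is smooth near the optimal trajectory for small $\Delta$, and $G(x,U_k,0)=\sum_ib_ih(x,U_{k,i})$. For large $N$, the function $f_N$ is thus defined for all arrays $U$, in $L_N$ or not, within a fixed $\|\cdot\|_\infty$ distance of $U^*$. Differentiating the recursion and applying the discrete Gronwall inequality gives, on this ball,

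$$|D^jf_N(U)[V^1,\dots,V^j]|\le K\|V^1\|_1\|V^2\|_\infty\cdots\|V^j\|_\infty,\qquad j=2,3. \tag{A1.1}$$

Define $g_N(U)\in L_N$ by $\langle g_N(U),V\rangle_N=Df_N(U)[V]$ for $V\in L_N$. Take $V^1$ supported on one step in (A1.1). This shows that $g_N$ and $Dg_N$ are Lipschitz continuous in the maximum norm, uniformly in $N$.

*Step 2: The residual.* Let $x_k$ be the states produced by $U^*$, and let $\lambda_k^T=\zeta'(x_N)\,\partial x_N/\partial x_k$. The $x_k$ are the RK solution of $\dot x=h(x,u^*(t))$, and the Jacobians are RK solutions of its variational equation. By Lemma 3.2(b),

$$x_k=x^*(t_k)+O(\Delta^q),\qquad\lambda_k=\lambda^*(t_k)+O(\Delta^q). \tag{A1.2}$$

Let $V$ be supported on step $k$, with $V_{k,i}=w_ia$, where $w\in W$ and $a\in\mathbb R^m$ belong to fixed bases. Then $Df_N(U^*)[V]=\Delta\lambda_{k+1}^TG_U(x_k,U_k^*,\Delta)V_k$. Replacing $x_k$ and $\lambda_{k+1}$ by their exact values changes this by $O(\Delta^{q+1})$.

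Apply Lemma 3.3 with $y=(t,x)$, $X=(1,h(x,u^*(t)))$ and $Z=(0,h_u(x,u^*(t))a)$. By $\mathbf M(q)$ and the adjoint equation,

$$Df_N(U^*)[V]=\Delta\sum_ib_iw_iH_u(\tau_{k,i})a+O(\Delta^{q+1})=O(\Delta^{q+1}).$$

Hence $\|g_N(U^*)\|_\infty=O(\Delta^q)$.

Let $U^0_k$ be the samples of the Taylor polynomial of $u^*$ at $t_k$ of degree $q-1$. Since $P_{q-1}\subset W$, we have $U^0\in L_N$. By Taylor's theorem and Step 1,

$$\|U^0-U^*\|_\infty+\|g_N(U^0)\|_\infty\le K\Delta^q. \tag{A1.3}$$

*Step 3: Stability.* For $V,V'\in L_N$, let $z_k,z_k'$ be the corresponding first variations of $x_k$ at $U^*$. Then $\max_k|z_k|\le K\|V\|_1\le K\|V\|_N$, and

$$D^2f_N(U^*)[V,V']=\zeta''(x_N)[z_N,z_N']+\Delta\sum_k\lambda_{k+1}^TG''[(z_k,V_k),(z_k',V_k')]. \tag{A1.4}$$

By (A1.2), up to an error $O(\Delta)$ in its coefficients, the $k$-th form in the sum is

$$\sum_ib_iH''(t_k)[(z_k,V_{k,i}),(z_k',V_{k,i}')]. \tag{A1.5}$$

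Let $v$ be the step function with values $v_k=\sum_ib_iV_{k,i}$, and let $\tilde V_{k,i}=V_{k,i}-v_k$. Then $\tilde V\in L_N$ and $\|V\|_N^2=\|v\|_2^2+\|\tilde V\|_N^2$. For $V'=V$, the expression (A1.5) equals

$$H''(t_k)[(z_k,v_k)]^2+\sum_ib_iH_{uu}(t_k)[\tilde V_{k,i}]^2 .$$

Diagonalizing $H_{uu}$ and using Assumption 2.2, we see that the last sum is at least $\gamma\sum_ib_i|\tilde V_{k,i}|^2$. Moreover,

$$z_{k+1}=z_k+\Delta\big(h_x(t_k)z_k+h_u(t_k)v_k\big)+O(\Delta^2)(|z_k|+|V_k|).$$

Let $z$ be the function associated with $v$ in (2.2). By Gronwall's inequality, $|z_k-z(t)|\le K\Delta^{1/2}\|V\|_N$ whenever $|t-t_k|\le\Delta$. Consequently, for large $N$,

$$D^2f_N(U^*)[V,V]\ge Q(v)+\gamma\|\tilde V\|_N^2-K\Delta^{1/2}\|V\|_N^2\ge\tfrac\gamma2\|V\|_N^2. \tag{A1.6}$$

Let $B_N$ be the restriction of $Dg_N(U^*)$ to $L_N$. By (A1.6), $\|V\|_N\le K\|B_NV\|_\infty$. Next take $V'$ supported on step $k$ in (A1.4), so that $\max_l|z'_l|\le K\Delta|V_k'|$. This gives

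$$(B_NV)_{k,i}=H_{uu}(t_k)V_{k,i}+O(\Delta|V_k|+\|V\|_N).$$

Since $H_{uu}\ge\gamma I$, the last two estimates imply $\|V\|_\infty\le K\|B_NV\|_\infty$ for large $N$.

*Step 4: Existence.* Consider the map $U\mapsto U-B_N^{-1}g_N(U)$ on the ball $\|U-U^0\|_\infty\le K'\Delta^q$ in $L_N$. Its derivative is $O(\Delta^q)$ by Steps 1 and 3. By (A1.3), it is a contraction of the ball into itself if first $K'$ and then $N$ are chosen large. Its fixed point $U$ satisfies $g_N(U)=0$ and $\|U-U^*\|_\infty=O(\Delta^q)$.

On $L_N$, the operator $Dg_N(U)-B_N$ is self-adjoint for $\langle\cdot,\cdot\rangle_N$. Its eigenvalues are $O(\Delta^q)$, because its operator norm in $\|\cdot\|_\infty$ is. By (A1.6), the Hessian at $U$ is positive definite, so $U$ is a strict local minimizer. □

## APPENDIX A2

We complete the proof of Theorem 5.5. Suppose that an explicit scheme with $s\le6$ satisfies $\mathbf M(4)$. Then $p\ge5$ and $r\ge4$, by Lemma 3.2 and Theorem 4.1. No explicit method with at most five stages has order five [3,4]. Hence $s=6$. For the same reason no two rows of $A$ are equal, since two such stages could be merged.

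We write $\delta=\delta_2$, and denote entries of defect vectors by parentheses.

*Step 1: There are exactly four abscissae.* Suppose that $r\ge5$. Attaching leaves to the marked vertex shows that $d_T\in P_{7-|T|}^\perp$ for $|T|\le4$. Table 1 then gives

$$e_1\in P_5^\perp,\qquad e_2,\ e_1A\in P_4^\perp,\qquad e_2A\in P_3^\perp .$$

The space $P_4^\perp$ is spanned by a single row $y$. If $r=6$, no entry of $y$ vanishes. If $r=5$, we may take $y$ to be the difference of the unit rows of the two stages $a<a'$ with equal abscissae. In that case $yA\ne0$, because the rows of $A$ are distinct.

If $e_1\ne0$, then $P_5\ne\mathbb R^6$, so $r=5$. Also $y$ is a left eigenvector of the nilpotent matrix $A$, so $yA=0$. This is a contradiction, and therefore $e_1=0$.

If also $e_2=0$, then $bA=b\circ(\mathbf 1-c)$ and $bA^2=\frac12b\circ(\mathbf 1-c)^2$ have the same nonempty support. This is impossible, because right multiplication by $A$ lowers the last index of the support. So $e_2$ is a nonzero multiple of $y$.

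Now $e_2(6)=\frac12(1+c_6)e_1(6)=0$. Hence $r=5$ and $a'\le5$. The row $yA\in P_3^\perp$ is supported on the stages before $a'$. There are at most four of these, and their abscissae are distinct. Thus $yA=0$, again a contradiction.

Therefore $r=4$ and $W\supset P_3=W_c$. We may replace $W$ by $W_c$, so that Proposition 3.5 applies.

*Step 2: The arrangement of the abscissae.* For $w\in W_c$, the paths with four vertices give

$$bA^3w=\tfrac16\langle(\mathbf 1-c)^3,w\rangle_b,\qquad(b\circ A^2c)w=\tfrac16\langle c^3,w\rangle_b. \tag{A2.1}$$

The row $bA^3$ is supported on $\{1,2,3\}$, and $A^2c=A^3\mathbf 1$ is supported on $\{4,5,6\}$. Take $w$ to be the indicator of a group. Every group with abscissa other than 1 must meet $\{1,2,3\}$. Every group with abscissa other than 0 must meet $\{4,5,6\}$ in a stage of nonzero weight.

Writing $\alpha=c_2$ and $\beta=c_3$, we conclude that $0,\alpha,\beta,1$ are the four abscissae, that $\{c_4,c_5,c_6\}=\{\alpha,\beta,1\}$, and that $b_4b_5b_6\ne0$. The quadrature formula is exact for degree five, so it is the four-point Lobatto formula. Each interior group has total weight $5/12$, and, whichever of $\alpha,\beta$ is larger,

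$$\alpha+\beta=1,\qquad\alpha\beta=\tfrac15,\qquad(2\alpha-3\beta)(2\beta-3\alpha)=-1. \tag{A2.2}$$

Let the interior groups be $\{2,i\}$ and $\{3,j\}$. The other two groups are single stages.

*Step 3: A necessary identity.* Let $y\in W_c^\perp$. Since $b\circ\delta\in W_c^\perp$, the sums of $y\circ\delta$ over the two interior groups are

$$-\frac5{12}\,\delta(2)\frac{y(i)}{b_i}\qquad\text{and}\qquad-\frac5{12}\,\delta(3)\frac{y(j)}{b_j}. \tag{A2.3}$$

For a polynomial $\rho$ of degree at most two, let $e_\rho=(b\circ\rho(c))A-b\circ\int_c^1\rho$. This is a combination of $e_1,e_2,e_3$, so it lies in $W_c^\perp$. Also $e_\rho\delta=0$, because $b\circ A\delta$ and $b\circ\delta$ lie in $W_c^\perp$. By (A2.3),

$$\delta(2)\frac{e_\rho(i)}{b_i}+\delta(3)\frac{e_\rho(j)}{b_j}=0. \tag{A2.4}$$

Here $\delta(2)=-\alpha^2/2\ne0$. The polynomial $\rho=(\theta-\beta)(\theta-1)$ vanishes at the abscissae of all stages after $i$, so

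$$\frac{e_\rho(i)}{b_i}=-\int_\alpha^1\rho=-\frac{\beta^2(2\beta-3\alpha)}6\ne0 .$$

Thus $\delta(3)\ne0$. Since $e_1$ and $e_1\circ\delta$ lie in $W_c^\perp$, (A2.3) gives $e_1(i)=e_1(j)=0$, and so $e_1=0$. Because $e_1(6)=-b_6(1-c_6)$, it follows that $c_6=1$.

*Step 4: The contradiction.* We evaluate (A2.4) for $\rho=\theta$, that is, for $e_\rho=e_2$.

The column $Ac$ vanishes at stages 1 and 2. On stages 1, 2, 3 it therefore equals $\gamma_1(c^2-\alpha c)$ for some number $\gamma_1$. The group of stage 4 has no later member, so on this group $A^2c=\gamma_1(Ac^2-\alpha Ac)$. Summing with weights $b$, and using (A2.1) and $b\circ\delta_2,\ b\circ\delta_3\in W_c^\perp$, we obtain $c_4^3/6=\gamma_1(c_4^3/3-\alpha c_4^2/2)$. Hence

$$\gamma_1=\frac{c_4}{2c_4-3\alpha},\qquad\delta(3)=\gamma_1\beta(\beta-\alpha)-\frac{\beta^2}2. \tag{A2.5}$$

Similarly, $bA^2$ vanishes at stages 5 and 6. On stages 4, 5, 6 it equals $\gamma_2\,b\circ\pi(c)$ for some $\gamma_2$, where $\pi=(1-\theta)(c_5-\theta)$. On the group $\{3,j\}$, therefore, $bA^3=\gamma_2(b\circ\pi(c))A$. Summing, and using (A2.1) and $e_\pi\in W_c^\perp$, we obtain $\alpha^3/6=\gamma_2\int_\beta^1\pi$. Since $e_1=0$ gives $e_2=\frac12b\circ(\mathbf 1-c)^2-bA^2$, we have

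$$\gamma_2=\frac{\alpha}{2\alpha-3(1-c_5)},\qquad\frac{e_2(5)}{b_5}=\frac{(1-c_5)^2}2,\qquad\frac{e_2(4)}{b_4}=\frac{(1-c_4)^2}2-\gamma_2\pi(c_4). \tag{A2.6}$$

If $(c_4,c_5)=(\alpha,\beta)$, then $(i,j)=(4,5)$ and $\gamma_1=\gamma_2=-1$. Thus

$$\delta(3)=-\frac{e_2(4)}{b_4}=\frac{\beta(2\alpha-3\beta)}2,\qquad\frac{e_2(5)}{b_5}=\frac{\alpha^2}2 .$$

The left side of (A2.4) equals $\alpha^2\beta(2\alpha-3\beta)/2$, which is nonzero by (A2.2).

If $(c_4,c_5)=(\beta,\alpha)$, then $(i,j)=(5,4)$, and

$$\delta(3)=\frac{\alpha\beta^2}{2(2\beta-3\alpha)},\qquad\frac{e_2(4)}{b_4}=-\frac{\alpha^2\beta}{2(2\alpha-3\beta)},\qquad\frac{e_2(5)}{b_5}=\frac{\beta^2}2 .$$

By (A2.2), the left side of (A2.4) equals $-\frac14\alpha^2\beta^2(1-\alpha\beta)=-1/125$.

Both cases contradict (A2.4). Hence at least seven stages are required. □
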